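# A Dichotomy for the Parameter Sensitivity of Proximal-Based Parallel Decomposition Methods

Claude

*Autonomous unpublished manuscript*

The parallel decomposition methods FPDM and SPDM for two-block convex problems depend on proximal parameters $r,s$ and a penalty $\beta$. We determine how much the iteration count on one fixed problem with a KKT point can change when these parameters move within the known convergence range. The count is the number of steps needed to halve the distance to the KKT set from the worst starting point in a given range of distances. If the change preserves $r:s$ (FPDM) or $r:s:\beta$ (SPDM), the count grows by at most a problem-independent factor, once the range of distances is widened by a fixed factor. Every other change can square the count, and none can do worse. Consequently, the published enlargements of the parameter range save at most an absolute constant factor for the FPDM, but can save a square root for the SPDM.

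## 1. Introduction

We study the separable convex problem

$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1}$$

where $f,g$ are closed proper convex functions on Euclidean spaces and $A,B$ are nonzero matrices. The set $\Omega^*$ of KKT points $\mu=(x,y,\lambda)$ is assumed nonempty. After rescaling $x$ and $y$, we may take $\|A\|=\|B\|=1$.

Put $z=(x,y)$, $h(z)=f(x)+g(y)$ and $M=[A\ B]$. The two parallel decomposition methods of He and Yuan [1] can be written as

$$\begin{aligned} z^{k}&=\arg\min_z\ h(z)-\big\langle \lambda^{k-1}-\beta(Mz^{k-1}-b),\,Mz\big\rangle+\tfrac12\|z-z^{k-1}\|_D^2,\\ \lambda^{k}&=\lambda^{k-1}-\beta(Mz^k-b),\end{aligned} \tag{2}$$

with

$$D=\operatorname{diag}\big(rI+\chi\beta A^TA,\ sI+\chi\beta B^TB\big). \tag{3}$$

The choice $\chi=0$ gives the first method (FPDM), which contains that of Chen and Teboulle [2]. The choice $\chi=1$ gives the second (SPDM). We write $p=(r,s,\beta)\in(0,\infty)^3$ and denote the iteration map by $T_p$.

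Convergence was proved in [1] under

$$\min\{r,s\}>(2-\chi)\beta. \tag{4}$$

Ma, Ni, Zhu and Yu [3] weakened this to $u(p)<1$, where

$$u(p)=\frac{\beta}{r+\chi\beta}+\frac{\beta}{s+\chi\beta}. \tag{5}$$

The indefinite proximal analysis of He, Ma and Yuan [4] gives convergence for $u(p)<4/3$; see [5, 6] for this bound and the optimality of its constant. We call $p$ *admissible* if $u(p)<4/3$.

These results say which parameters may be used, but not how much the choice can matter. The experiments in [3] move $r$ and $s$ by about five percent and observe small differences. Is there a problem on which such a move changes the order of the iteration count? Can an enlarged range beat the whole of (4) by more than a constant factor?

To state the answers, set

$$G=\operatorname{diag}(D,\ \beta^{-1}I),\qquad K=\operatorname{diag}\big(D-\tfrac\beta2M^TM,\ \beta^{-1}I\big). \tag{6}$$

For admissible $p$ we have $G/3\preceq K\preceq G$, and $T_p$ is nonexpansive in the $K$-norm. Let $d_p(\mu)$ be the $K$-distance from $\mu$ to $\Omega^*$. For an interval $\mathcal I\subset(0,\infty)$, the *halving time* of the given problem is

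$$N_p(\mathcal I)=\inf\big\{N\ge1:\ d_p(T_p^N\mu)\le\tfrac12d_p(\mu)\ \text{whenever}\ d_p(\mu)\in\mathcal I\big\}. \tag{7}$$

We abbreviate $N_p=N_p((0,\infty))$ and write $\mathcal I_L=\{\theta R: R\in\mathcal I,\ 1/L\le\theta\le L\}$. The choices $\mathcal I=(0,\infty)$ and $\mathcal I=(0,R]$ measure global and local linear rates. Compact intervals also cover sublinear convergence: by Dini's theorem, (7) is then finite whenever $\Omega^*$ is bounded.

Two triples $p,p'$ have the *same shape* if $(r,s,\chi\beta)$ and $(r',s',\chi\beta')$ are proportional. For admissible triples we prove the following.

(i) If $p,p'$ have the same shape, put $a_1=r'/r$ and $a_2=\beta/\beta'$. Then on every problem (1),

$$N_{p'}(\mathcal I)\le C\big(1+\max\{a_1,a_2,a_1a_2\}\,N_p(\mathcal I_L)\big). \tag{8}$$

Here $L$ depends only on $a_1,a_2$, and $C$ depends only on the gap between $\max\{u(p),u(p')\}$ and $4/3$. Each of the three factors in the maximum is needed.

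(ii) For arbitrary $p,p'$ we have $N_{p'}(\mathcal I)\le CN_p(\mathcal I_L)^2$, with $C,L$ depending only on $p,p'$. If the shapes differ, however slightly, the exponent $2$ is attained by convex quadratic programs in seven variables.

(iii) For the FPDM, every admissible triple is matched, up to absolute constants, by a triple satisfying (4). For the SPDM, every admissible triple with $\min\{r,s\}<\beta$ has halving time $O(n)$ on certain quadratic programs on which *all* triples satisfying (4) need at least order $n^2$.

Earlier work on the effect of step sizes optimizes rates on quadratic or strongly convex classes [7], or estimates the rate during the run [8]. Fercoq [8] notes that this effect is poorly understood even for piecewise linear-quadratic problems. The closest general tool we know is the equivalence between linear convergence and error bounds [9]. Passing from a rate to an error bound and back loses a square. This gives the upper bound in (ii), which we regard as essentially known. To our knowledge, (i), the sharpness in (ii), and (iii) are new.

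Several ideas in the proofs come from elsewhere. Comparing differently damped evolutions through their dissipated energy goes back to Haraux [10] for linear equations; see [11] for nonlinear damping. Our comparison of different time steps follows the error estimates in [12, 13]. The bound on mixed products of subgradients in Lemma 2 is of the kind used by Brezis and Haraux [14].

Section 2 normalizes the iteration, and Section 3 proves the upper bounds. Section 4 analyzes the problems that attain them, and Section 5 concludes.

## 2. Preliminaries

*2.1. Variational Form and Normalization.* The set $\Omega^*$ is the zero set of the monotone operator

$$F(\mu)=\big(\partial h(z)-M^T\lambda,\ Mz-b\big), \tag{9}$$

and it is a product of a primal and a dual closed convex set. From (3) and $\|A\|,\|B\|\le1$ we get $\beta MD^{-1}M^T\preceq u(p)I$, that is,

$$\beta M^TM\preceq u(p)D. \tag{10}$$

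All triples below are admissible, so $G/3\preceq K\preceq G$.

A linear change of $z$ makes $D=\tau^{-1}I$; we keep the letters $h$ and $M$. If $p'$ has the same shape as $p$, then $D'=a_1D$, so the same change gives $D'=(\tau')^{-1}I$ with $\tau'=\tau/a_1$.

Choose $(z^*,\lambda^*)\in\Omega^*$ and translate it to the origin. The function $\phi(z)=h(z^*+z)-h(z^*)-\langle M^T\lambda^*,z\rangle$ satisfies $\phi\ge0=\phi(0)$, so its conjugate satisfies $\phi^*\ge0$. Define

$$t=\sqrt{\tau\beta},\qquad c=\sqrt{\tau/\beta},\qquad w=(z,\ell)=(z,c\lambda),\qquad \Phi_c(w)=\big(c\,\partial\phi(z)-M^T\ell,\ Mz\big). \tag{11}$$

Then $t^2\|M\|^2\le u(p)$. Iteration (2) becomes the linear relations

$$\ell^k=\ell^{k-1}-tMz^k,\qquad \hat w^k=(z^k,\ \ell^{k-1}-tMz^{k-1}),\qquad v^k=\frac{w^{k-1}-w^k}{t}, \tag{12}$$

together with the inclusion

$$v^k\in\Phi_c(\hat w^k). \tag{13}$$

This is the hybrid proximal form of the method (compare [15]). We call such a sequence a *run* with parameters $(t,c)$.

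The zero set of $\Phi_c$ is $S_c=Z\times c\Lambda$, where $Z$ and $\Lambda$ are closed convex sets containing $0$, and $Z\subset\ker M$. The $K$-norm corresponds to $|w|_t^2=\|w\|^2-\frac{t^2}{2}\|Mz\|^2$. Let $d(w)$ be the $|\cdot|_t$-distance to $S_c$, and let $\operatorname{dist}$ denote Euclidean distance. Since $Z\subset\ker M$, both norms have the same nearest points in $S_c$, and

$$d(w)=\sqrt\tau\,d_p(\mu),\qquad d(w)\le\operatorname{dist}(w,S_c)\le\sqrt3\,d(w),\qquad \tfrac{t^2}{2}\|Mz\|^2\le2d(w)^2. \tag{14}$$

*2.2. Basic Properties of a Run.* The first inequality below is a version of the estimate behind the constant $4/3$ in [4].

**Lemma 1.** *Let $u(p)\le\bar u<4/3$ and $\gamma=(1-3\bar u/4)/2$.*

*(a) Every sequence satisfying (12) obeys $\|\hat w^k-w^k\|\le2t\|v^k\|$ and*

$$|w^{k-1}|_t^2-|w^k|_t^2\ \ge\ 2t\langle v^k,\hat w^k\rangle+\gamma\|w^k-w^{k-1}\|^2. \tag{15}$$

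*(b) The map $T_p$ is nonexpansive in the $K$-norm. Along a run, $|w^k|_t$ and $d(w^k)$ are nonincreasing, and $\|v^k\|\le2\|v^1\|$.*

*(c) If $v\in\Phi_c(w^0)$, then $\|v^1\|\le4\|v\|$. In the original variables, $\|\mu-T_p\mu\|_G\le4\|\zeta\|_{G^{-1}}$ for every $\zeta\in F(\mu)$.*

*Proof.* (a) Put $e=z^k-z^{k-1}$ and $\bar z=(z^k+z^{k-1})/2$. By (12),

$$\hat w^k-w^k=(0,tMe),\qquad \hat w^k-w^{k-1}=(e,-tMz^{k-1}).$$

The first formula gives the first claim. Inserting both into

$$\|w^{k-1}\|^2-\|w^k\|^2=2t\langle v^k,\hat w^k\rangle+\|\hat w^k-w^{k-1}\|^2-\|\hat w^k-w^k\|^2$$

yields

$$|w^{k-1}|_t^2-|w^k|_t^2-2t\langle v^k,\hat w^k\rangle=\|e\|^2-\tfrac34t^2\|Me\|^2+t^2\|M\bar z\|^2\ge2\gamma\big(\|e\|^2+t^2\|M\bar z\|^2\big).$$

Since $\|w^k-w^{k-1}\|^2=\|e\|^2+t^2\|M\bar z+Me/2\|^2\le2(\|e\|^2+t^2\|M\bar z\|^2)$, we obtain (15).

(b) The difference of two runs satisfies (12). Hence (15) and the monotonicity of $\Phi_c$ give nonexpansiveness. For the other claims, compare a run with the constant runs in $S_c$ and with its own shift.

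(c) Write $v=(v_1,v_2)$, so that $v_2=Mz^0$. Then

$$z^0=\operatorname{prox}_{tc\phi}(z^0+tM^T\ell^0+tv_1),\qquad z^1=\operatorname{prox}_{tc\phi}(z^0+tM^T\ell^0-t^2M^Tv_2).$$

Thus $\|z^1-z^0\|\le\sqrt{7/3}\,t\|v\|$ and $\|\ell^1-\ell^0\|\le t\|v_2\|+t\|M\|\|z^1-z^0\|\le3t\|v\|$. The claim follows. $\square$

## 3. Theoretical Results on the Sensitivity

In Sections 3.1 and 3.2, the triples $p,p'$ have the same shape, and their runs are centered at the same KKT point. We put

$$m=\frac{t}{t'},\qquad \kappa=\max\Big\{\frac c{c'},\frac{c'}c\Big\},\qquad \eta=\max\Big\{1,\frac{c'}c\Big\}.$$

Since $1\le\eta\le\kappa$ and $c'\le\eta c\le\kappa c'$, we have

$$S_{c'}\subset\eta S_c\subset\kappa S_{c'}. \tag{16}$$

*3.1. Comparison of Two Runs.* The next inequality compares two different operators with an error that involves only one of the two points. It is the step that needs convexity rather than monotonicity.

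**Lemma 2.** *If $v\in\Phi_c(w)$ and $v'\in\Phi_{c'}(w')$, then $\langle v',w'\rangle\ge0$ and*

$$\langle\eta v-v',\ \eta w-w'\rangle\ge-(\kappa-1)\langle v',w'\rangle. \tag{17}$$

*Proof.* Let $\xi\in\partial\phi(z)$ and $\xi'\in\partial\phi(z')$ be the subgradients occurring in $v$ and $v'$. The skew terms cancel, so

$$\langle v',w'\rangle=c'\langle\xi',z'\rangle=c'\big(\phi(z')+\phi^*(\xi')\big)\ge0,$$

and the left side of (17) equals $\langle\eta c\xi-c'\xi',\eta z-z'\rangle$. Expand this product. The Fenchel–Young inequality applies to the two mixed terms and is an equality for the other two. We get the lower bound

$$\eta(\eta c-c')\phi(z)+\eta c(\eta-1)\phi^*(\xi)-(\eta c-c')\phi(z')-c'(\eta-1)\phi^*(\xi').$$

The first two terms are nonnegative, and both $\eta c-c'$ and $c'(\eta-1)$ are at most $c'(\kappa-1)$. $\square$

A first consequence is that a common rescaling of the parameters moves the whole trajectory by a controlled amount.

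**Theorem 3.** *For either method, every admissible $p$, every $\kappa\ge1$ and every starting point $\mu$,*

$$\sup_{k\ge0}\|T_{\kappa p}^k\mu-T_p^k\mu\|_K\le2\sqrt{\kappa(\kappa-1)}\ d_p(\mu), \tag{18}$$

*where $K$ is the matrix (6) for $p$.*

*Proof.* For $p'=\kappa p$ we have $t'=t$, $c=\kappa c'$ and $\eta=1$. Center both runs at the KKT point nearest to $\mu$, and put $R=|w^0|_t=\sqrt\tau\,d_p(\mu)$. Then $|w'^0|_t\le R$ and $|w^0-w'^0|_t\le(\kappa-1)R$.

Apply (15) to $w^k-w'^k$, then use (17), and then apply (15) to $w'^k$:

$$|w^k-w'^k|_t^2\le|w^0-w'^0|_t^2+2t(\kappa-1)\sum_{j=1}^k\langle v'^j,\hat w'^j\rangle\le\kappa(\kappa-1)R^2.$$

In the unprimed coordinates, $T_{\kappa p}^k\mu$ is $(z'^k,\kappa\ell'^k)$. It differs from $w'^k$ by at most $(\kappa-1)R$, and (18) follows. $\square$

We now allow $t\ne t'$.

**Lemma 4.** *Consider runs with parameters $(t,c)$ and $(t',c')$. Let $k\ge1$, $n=\lceil mk\rceil$, $\bar m=\max\{m,1/m\}$, and*

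$$E=\eta^2\sum_{i=1}^k\|w^i-w^{i-1}\|^2,\qquad E'=\sum_{j=1}^n\|w'^j-w'^{j-1}\|^2,\qquad P'=2t'\sum_{j=1}^n\langle v'^j,\hat w'^j\rangle.$$

*Then*

$$\operatorname{dist}(w'^n,\eta S_c)\le\|\eta w^0-w'^0\|+4\eta\,d(w^k)+\sqrt{(\kappa-1)P'}+4\sqrt{E'}+4(\bar mEE')^{1/4}. \tag{19}$$

*Proof.* Let $W(\theta)$ be the piecewise linear function with $W(it)=\eta w^i$. On $((i-1)t,it]$ put $V=\eta v^i$ and $\hat W=\eta\hat w^i$. Define $W',V',\hat W'$ likewise on the grid of width $t'$, without the factor $\eta$. Then $dW/d\theta=-V$ and, by Lemma 1(a), $\|\hat W-W\|\le3t\|V\|$. The same relations hold with primes.

Almost everywhere, (17) gives

$$\begin{aligned}\frac{d}{d\theta}\|W-W'\|^2&=-2\langle V-V',\hat W-\hat W'\rangle+2\big\langle V-V',(\hat W-W)-(\hat W'-W')\big\rangle\\ &\le2(\kappa-1)\langle V',\hat W'\rangle+2\langle V,\hat W-W\rangle+6t'\|V'\|^2+6(t+t')\|V\|\|V'\|.\end{aligned}$$

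We integrate over $[0,\Theta]$, where $\Theta=kt\le nt'$. The first term contributes at most $(\kappa-1)P'$. By (15) and (14), the second contributes

$$2\int_0^\Theta\langle V,\hat W\rangle\,d\theta+\|W(\Theta)\|^2-\|W(0)\|^2\le\tfrac{t^2}2\eta^2\|Mz^k\|^2\le2\eta^2d(w^k)^2.$$

For the last two terms, use $\int\|V\|^2=E/t$, $\int\|V'\|^2\le E'/t'$ and the Cauchy–Schwarz inequality. Altogether,

$$\|\eta w^k-W'(\Theta)\|^2\le\|\eta w^0-w'^0\|^2+2\eta^2d(w^k)^2+(\kappa-1)P'+6E'+12\sqrt{\bar mEE'}.$$

Finally, $\|w'^n-W'(\Theta)\|\le\sqrt{E'}$ and $\operatorname{dist}(\eta w^k,\eta S_c)\le\sqrt3\,\eta\,d(w^k)$. Taking square roots and adding gives (19). $\square$

*3.2. Parameters of the Same Shape.* A primed run that makes little progress has small $P'$ and $E'$. By Lemma 4 it must then follow an unprimed run, and so it makes progress after all.

**Lemma 5.** *There is $L$, depending only on $a_1,a_2$, for which the following hold.*

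*(a) If $m\ge1$ and $u(p),u(p')\le\bar u<4/3$, then $N_{p'}(\mathcal I)\le Cm\max\{\kappa,m\}N_p(\mathcal I_L)$.*

*(b) If $c=c'$ and $u(p')\le\bar u<4/3$, then $N_{p'}(\mathcal I)\le C\max\{1,m\}\big(1+mN_p(\mathcal I_L)\big)$.*

*In both cases $C$ depends only on $\bar u$.*

*Proof.* Take $L=256\,\eta\max\{a_1^{1/2},a_1^{-1/2}\}$. We may assume $N=N_p(\mathcal I_L)<\infty$. Put $k=6N$ and $n=\lceil mk\rceil$.

Fix $R_0\in\sqrt{\tau'}\,\mathcal I$, and consider any primed run with $R=d'(w'^0)\in[R_0/2,R_0]$. Center it at the KKT point nearest to its starting point, so that $|w'^0|_{t'}=R$. By the choice of $L$, six successive halvings show that every unprimed run satisfies

$$\tfrac12R\le\eta\,d(w^0)\le2R\quad\Longrightarrow\quad4\eta\,d(w^k)\le R/8. \tag{20}$$

Below, $\delta_0\in(0,1/2)$ is a sufficiently small constant depending only on $\bar u$.

(a) Define $\delta$ by $d'(w'^n)^2=(1-\delta)R^2$, and suppose that $\delta\le\delta_0/\max\{\kappa,m\}$. Since $|w'^n|_{t'}\ge d'(w'^n)$, summing (15) gives $P'+\gamma E'\le\delta R^2$.

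Start the unprimed run at $w^0=w'^0/\eta$. We have $\langle w'^0,\omega\rangle\le0$ for all $\omega\in S_{c'}$, so by (16) the origin is also the point of $S_c$ nearest to $w^0$. Hence $\eta\,d(w^0)=|w'^0|_t\in[R/2,2R]$, and (15) gives $\gamma E\le4R^2$. By (19) and (20),

$$\operatorname{dist}(w'^n,\eta S_c)\le R\Big(\tfrac18+\sqrt{\kappa\delta}+4\sqrt{\delta/\gamma}+4(4m\delta/\gamma^2)^{1/4}\Big)\le\frac R2.$$

Choose $\omega\in\eta S_c$ with $\|w'^n-\omega\|\le R/2$. By (16), $\omega/\kappa\in S_{c'}$, so

$$d'(w'^n)\le\Big(1-\frac1\kappa\Big)|w'^n|_{t'}+\frac1\kappa|w'^n-\omega|_{t'}\le\Big(1-\frac1{2\kappa}\Big)R.$$

This forces $\delta\ge1/(2\kappa)$, a contradiction.

Thus, as long as $d'\in[R_0/2,R_0]$, each block of $n\le7mN$ steps multiplies $(d')^2$ by at most $1-\delta_0/\max\{\kappa,m\}$. After $\lceil\max\{\kappa,m\}\ln4/\delta_0\rceil$ blocks, the distance $R_0$ has been halved.

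(b) Now $\kappa=\eta=1$. Define $\delta$ by $d'(w'^{2n})^2=(1-\delta)R^2$, and suppose that $\delta\le\delta_0/\max\{1,m\}$. By (15), the squared lengths of the first $2n$ primed steps sum to at most $\delta R^2/\gamma$. Hence, for some $1\le j\le n$, the length $\rho=\|w'^j-w'^{j-1}\|$ satisfies $n\rho^2\le\delta R^2/\gamma$.

Start the unprimed run at $w^0=\hat w'^j$. Then $\|w^0-w'^j\|\le2\rho$. Since $\operatorname{dist}(w'^j,S_c)\in[\sqrt{1-\delta}\,R,\sqrt3R]$, it follows that $d(w^0)\in[R/2,2R]$.

Moreover, $v'^j\in\Phi_c(w^0)$, so Lemma 1(b) and (c) give $\|v^i\|\le8\rho/t'$ for all $i$. Therefore

$$E\le64km^2\rho^2\le64\,m\,\delta R^2/\gamma.$$

Apply Lemma 4 with the primed run starting at index $j$, for which $E'\le\delta R^2/\gamma$. With (20) we get

$$d'(w'^{2n})\le\operatorname{dist}(w'^{j+n},S_c)\le R\Big(\tfrac18+18\sqrt{\max\{1,m\}\,\delta/\gamma}\Big)\le\frac R2,$$

contradicting $\delta<1/2$. The claim follows as in (a), with blocks of $2n$ steps. $\square$

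**Theorem 6.** *Let $p,p'$ have the same shape, with $u(p),u(p')\le\bar u<4/3$. Then (8) holds for every problem (1) with $\Omega^*\ne\emptyset$ and every interval $\mathcal I$. The constant $C$ depends only on $\bar u$, and $L$ depends only on $a_1,a_2$.*

*Proof.* We have $m=\sqrt{a_1a_2}$ and $c/c'=\sqrt{a_1/a_2}$. Thus $m\kappa=\max\{a_1,a_2\}$ and $m^2=a_1a_2$. For $m\ge1$, the assertion follows from Lemma 5(a).

For $m<1$, let $p''=(c/c')p$. This triple has normalized parameters $(t,c')$ and satisfies $u(p'')=u(p)$. Lemma 5(a) passes from $p$ to $p''$ at the cost of a factor $C\kappa$. Lemma 5(b) then passes from $p''$ to $p'$. After enlarging $C$ and $L$, we obtain $N_{p'}(\mathcal I)\le C(1+m\kappa N_p(\mathcal I_L))$. $\square$

**Corollary 7.** *Let $p$ be admissible for the FPDM. Then $p'=(2r,2s,\beta/2)$ satisfies (4), and $N_{p'}(\mathcal I)\le CN_p(\mathcal I_L)$ with absolute constants $C,L$.*

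*Proof.* We have $u(p')=u(p)/4<1/3$, which implies (4). Apply Lemma 5(b) with $m=2$ and $\bar u=1/3$. $\square$

*3.3. Arbitrary Parameters.* For different shapes we use the error-bound argument mentioned in Section 1.

**Theorem 8.** *For either method and any admissible $p,p'$, one has $N_{p'}(\mathcal I)\le CN_p(\mathcal I_L)^2$, where $C$ and $L$ depend only on $p,p'$.*

*Proof.* Choose $\Gamma\ge1$ so that corresponding entries of $p$ and $p'$ differ by a factor of at most $\Gamma$. Then $G/\Gamma\preceq G'\preceq\Gamma G$, and $d_p,d_{p'}$ differ by a factor of at most $\sqrt{3\Gamma}$. Take $L=4\sqrt{3\Gamma}$, and assume $N=N_p(\mathcal I_L)<\infty$.

Let $R=d_{p'}(\mu)\in\mathcal I_2$ and $\rho=\|\mu-T_{p'}\mu\|_{G'}$. By (13) and Lemma 1(a), there is a point $\hat\mu$ with $G'(\mu-T_{p'}\mu)\in F(\hat\mu)$ and $\|\hat\mu-\mu\|_{G'}\le3\rho$. If $\rho\le R/6$, then $d_p(\hat\mu)\in\mathcal I_L$, and Lemma 1(b) and (c) give

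$$\frac{R}{2\sqrt{3\Gamma}}\le d_p(\hat\mu)\le2\|\hat\mu-T_p^N\hat\mu\|_K\le2N\|\hat\mu-T_p\hat\mu\|_K\le8\sqrt\Gamma N\rho.$$

In all cases, therefore, $\rho\ge R/(28\Gamma N)$. By (15), $d_{p'}(T_{p'}\mu)^2\le R^2-\gamma'\rho^2$, where $\gamma'$ is the constant of Lemma 1 for $p'$. So $O(\Gamma^2N^2/\gamma')$ steps halve the distance. $\square$

## 4. Extremal Test Problems

The problems below are convex quadratic programs whose only KKT point is $0$. Thus $F$ and $T_p$ are matrices, and $N_p$ is the least $N$ with $\|T_p^N\|_K\le1/2$. The halving time of a direct sum is the largest halving time of its summands.

Each example has $\|A\|,\|B\|\le1$. To obtain equality, we *pad* it with two cost-free variables $x_\circ,y_\circ$ and the constraints $x_\circ=0$, $y_\circ=0$. By (15), the iteration on this summand is a strict contraction, so its halving time is a constant depending only on $p$.

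*4.1. The Three Factors in (8).*

**Proposition 9.** *Let $p,p'$ be admissible and have the same shape. For each $a\in\{a_1,a_2,a_1a_2\}$ there are problems with $N_p\to\infty$ and $N_{p'}/N_p\to a$.*

*Proof.* For the unconstrained scalar problem $\min\varepsilon x^2/2$ we have $T_p=r/(r+\varepsilon)$. Hence $N_p\sim r\ln2/\varepsilon$ as $\varepsilon\to0$, which gives $a_1$.

Next consider $\min\alpha x^2/2$ subject to $\varepsilon x=0$. Put $\vartheta=D/(D+\alpha)$ and $\sigma^2=\beta\varepsilon^2/D$, where $D=r+\chi\beta\varepsilon^2$. In $G$-orthonormal coordinates,

$$T_p=\begin{pmatrix}\vartheta(1-\sigma^2)&\vartheta\sigma\\-\vartheta\sigma(1-\sigma^2)&1-\vartheta\sigma^2\end{pmatrix}.$$

The spectral radius is $1-\beta\varepsilon^2+O(\varepsilon^4)$ for $\alpha=1$ and $\sqrt{1-\sigma^2}$ for $\alpha=0$. In both cases the eigenvectors become orthogonal and $K-G\to0$ as $\varepsilon\to0$. Thus $N_p\sim\ln2/(\beta\varepsilon^2)$ and $N_p\sim2r\ln2/(\beta\varepsilon^2)$, respectively. These give $a_2$ and $a_1a_2$. $\square$

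*4.2. A Resonant Problem.* Two oscillators attached to a damped support have an undamped motion exactly when their frequencies agree. We encode this classical effect in (1). Fix $\alpha_1,\alpha_2,\sigma_1,\sigma_2\in(0,1)$. For $\varepsilon,q>0$, put $q_1=1$ and $q_2=\sqrt q$, and consider

$$\min\ \frac\varepsilon2x_0^2\quad\text{s.t.}\quad\alpha_jx_j-\sigma_jy_j=0,\qquad\varepsilon(q_j\alpha_jx_j-x_0)=0,\qquad j=1,2. \tag{21}$$

The multipliers of the two kinds of constraints are denoted by $\nu_j$ and $\lambda_j$. The minimizer is $0$ and the constraints are independent, so $0$ is the only KKT point. For bounded $q$ and small $\varepsilon$ we have $\|A\|,\|B\|<1$. Define

$$\pi_j(p)=\frac r{\alpha_j^2}+\frac s{\sigma_j^2}+2\chi\beta,\qquad Q(p)=\frac{\pi_2(p)}{\pi_1(p)}. \tag{22}$$

With $H=\operatorname{diag}(D-\beta M^TM,\beta^{-1}I)$, step (2) is equivalent to $F\mu^k+H(\mu^k-\mu^{k-1})=0$. This equation has a unique solution, so

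$$T_p=(H+F)^{-1}H=I-(H+F)^{-1}F. \tag{23}$$

We write $F=F_0+\varepsilon F_1$. A subscript $0$ on a matrix denotes its value at $\varepsilon=0$.

**Lemma 10.** *Fix an admissible $p$ and a compact set $J\subset(0,\infty)$ with $Q(p)\notin J$. There is $C$ such that (21) has $N_p\le C/\varepsilon$ for all $q\in J$ and all sufficiently small $\varepsilon$.*

*Proof.* The space $U=\ker F_0$ is given by $\nu_j=0$, $x_j=X_j/\alpha_j$ and $y_j=X_j/\sigma_j$. In its coordinates $(x_0,X_1,X_2,\lambda_1,\lambda_2)$, the squared $K_0$-norm is

$$rx_0^2+\pi_1X_1^2+\pi_2X_2^2+\beta^{-1}(\lambda_1^2+\lambda_2^2). \tag{24}$$

The matrix $T_0$ is $K_0$-nonexpansive with fixed space $U$. It therefore preserves the $K_0$-orthogonal complement $U^\perp$. By (15), its restriction $T_\perp$ to $U^\perp$ has norm less than $1$.

For $v\in U$ we have $v^T(H_0+F_0)=v^TK_0$. Hence (23) gives

$$v^TK_0(T_p-I)\tilde v=-\varepsilon v^TF_1\tilde v+O(\varepsilon^2),\qquad v,\tilde v\in U.$$

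Uniformly in $q\in J$, the matrix of $T_p$ on $U\oplus U^\perp$ is thus

$$\begin{pmatrix}I+\varepsilon Y+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&T_\perp+O(\varepsilon)\end{pmatrix}, \tag{25}$$

where $Y$ is the matrix of the system

$$r\dot x_0=-x_0-\lambda_1-\lambda_2,\qquad\pi_j\dot X_j=q_j\lambda_j,\qquad\dot\lambda_j=-\beta(q_jX_j-x_0).$$

Along this system, (24) has derivative $-2x_0^2$. So no eigenvalue of $Y$ has positive real part, and an eigenvector for an eigenvalue $\mathrm i\omega$ with $\omega\in\mathbb R$ has $x_0=0$. The equations then force $\lambda_1=-\lambda_2\ne0$ and $\omega^2=\beta q_j^2/\pi_j$ for both $j$. This means $q=Q(p)$, which is excluded.

All eigenvalues of $Y$ therefore have negative real part. The Lyapunov equation supplies norms $|\cdot|_q$ on $U$, uniformly equivalent for $q\in J$, and a constant $c_0>0$ such that $|I+\varepsilon Y|_q\le1-3c_0\varepsilon$ for small $\varepsilon$.

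Use the norm $\max\{|v|_q,\,C_0\|v^\perp\|_{K_0}\}$ on $U\oplus U^\perp$, with $C_0$ fixed and large. By (25), $T_p$ has norm at most $1-c_0\varepsilon$ for small $\varepsilon$. This norm is uniformly equivalent to the $K$-norm, which proves the claim. $\square$

**Lemma 11.** *Let $\vartheta>0$. There are $c_1,\varepsilon_1>0$, depending only on $\vartheta$ and the $\alpha_j,\sigma_j$, with the following property. For either method, if $p$ is admissible, $\min\{r,s\}\ge\vartheta\beta$, and $|q-Q(p)|\le\varepsilon\le\varepsilon_1$, then (21) has $N_p\ge c_1/\varepsilon^2$.*

*Proof.* All implied constants depend only on $\vartheta$ and the $\alpha_j,\sigma_j$. In particular, $Q(p)$ is bounded above and away from zero by such constants. Let $\bar M$ and $\bar q_j$ be the values of $M$ and $q_j$ at $q=Q(p)$. Then

$$\|M-\bar M\|=O(\varepsilon^2),\qquad\|D-D_0\|=O(\varepsilon\beta),\qquad D\succeq\vartheta\beta I. \tag{26}$$

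Put $\omega=\varepsilon\sqrt{\beta/\pi_1}=O(\varepsilon)$. Define $z$ and $\lambda=(\nu_1,\nu_2,\lambda_1,\lambda_2)$ by $\lambda_1=1$, $\lambda_2=-1$, $x_0=0$, and

$$X_j=\frac{\omega\lambda_j}{\varepsilon\beta\bar q_j},\qquad x_j=\frac{X_j}{\alpha_j},\qquad y_j=\frac{X_j}{\sigma_j},\qquad\nu_j=-\omega\Big(\frac s{\sigma_j^2}+\chi\beta\Big)X_j.$$

Since $\omega\pi_jX_j=\varepsilon\bar q_j\lambda_j$, substitution gives

$$|\nu_j|\le\varepsilon\bar q_j,\qquad\bar M^T\lambda=\omega D_0z,\qquad\beta\bar Mz=\omega(0,0,\lambda_1,\lambda_2). \tag{27}$$

Consider the complex vector $\mu=(z,\mathrm i\lambda)$. The gradient of the objective vanishes at $z$, so

$$F\mu+\mathrm i\omega G\mu=\big(-\mathrm i(M^T\lambda-\omega Dz),\ Mz-\omega\lambda/\beta\big).$$

By (26) and (27), its $G^{-1}$-norm is $O(\varepsilon^2)(\sqrt\beta\|z\|+\|\lambda\|/\sqrt\beta)=O(\varepsilon^2)\|\mu\|_G$. Also, by (10),

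$$\|(G-H)\mu\|_{G^{-1}}\le2\sqrt\beta\|Mz\|\le2\|F\mu\|_{G^{-1}}=O(\varepsilon)\|\mu\|_G.$$

Thus $F\mu=-\mathrm i\omega H\mu+e$ with $\|e\|_{G^{-1}}=O(\varepsilon^2)\|\mu\|_G$. As $F$ is invertible, (23) yields

$$\mu=(1-\mathrm i\omega)T_p\mu+(I-T_p)F^{-1}e.$$

By Lemma 1(c), applied to real and imaginary parts, the last term has $G$-norm at most $4\|e\|_{G^{-1}}$. Hence

$$\|T_p\mu-(1-\mathrm i\omega)^{-1}\mu\|_K=O(\varepsilon^2)\|\mu\|_K.$$

Since $\|T_p\|_K\le1$, these errors at most add up over $k$ steps. Complexification preserves the operator norm, so

$$\|T_p^k\|_K\ge(1+\omega^2)^{-k/2}-O(k\varepsilon^2)\ge1-O(k\varepsilon^2).$$

This exceeds $1/2$ for $k<c_1/\varepsilon^2$ if $c_1$ is small enough. $\square$

*4.3. The Quadratic Separations.*

**Theorem 12.** *For either method, let $p,p'$ be admissible triples of different shapes. There is $C$ such that, for every sufficiently small $\varepsilon>0$, some convex quadratic program (1) with seven variables and six constraints has*

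$$N_p\le\frac C\varepsilon,\qquad N_{p'}\ge\frac1{C\varepsilon^2}.$$

*Proof.* The function

$$(\alpha,\sigma)\longmapsto\frac{r'\alpha^{-2}+s'\sigma^{-2}+2\chi\beta'}{r\alpha^{-2}+s\sigma^{-2}+2\chi\beta}$$

is constant on $(0,1)^2$ only if the shapes agree. Choose two points $(\alpha_j,\sigma_j)$ at which its values differ. Then $Q(p)\ne Q(p')$. Take (21) with $q=Q(p')$, pad it, and apply Lemma 10 to $p$ and Lemma 11 to $p'$. $\square$

*Remark 13.* In our normalization, the FPDM triples compared in [3, Table 1] are $(2\beta,2\beta,\beta)$ and $(1.9\beta,19\beta/9,\beta)$. Their shapes differ, so each is quadratically slower than the other on suitable problems. Likewise, lengthening the step of one FPDM block can square the halving time. Lengthening both steps in proportion costs at most a constant factor, by Theorem 6.

**Theorem 14.** *Let $p_0=(r_0,s_0,\beta_0)$ be admissible for the SPDM, with $\min\{r_0,s_0\}<\beta_0$. There is $C$ such that, for every sufficiently large $n$, some convex quadratic program (1) with $O(n)$ variables has the following properties:*

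*(a) the SPDM with $p_0$ has $N_{p_0}\le Cn$;*

*(b) the SPDM with any $p$ satisfying (4) has $N_p\ge n^2/C$;*

*(c) the FPDM with any admissible $p$ has $N_p\ge n^2/C$.*

*Proof.* By symmetry of the blocks, assume $r_0<\beta_0$. Choose $\alpha_1^{-2}=\sigma_1^{-2}=2$, $\alpha_2^{-2}=6$ and $\sigma_2^{-2}=4$. Then

$$Q(p)=2+\frac{r-\chi\beta}{r+s+\chi\beta}.$$

Put $\varepsilon=1/n$, and take the padded direct sum of the problems (21) with $q=2+j/n$, $j=0,\dots,n$.

Since $Q(p_0)<2$, Lemma 10 with $J=[2,3]$ proves (a). In cases (b) and (c), we have $Q(p)\in(2,3)$ and $\min\{r,s\}>3\beta/4$. Some summand therefore satisfies $|q-Q(p)|\le\varepsilon$, and Lemma 11 with $\vartheta=3/4$ applies to it. $\square$

For example, $p_0=(1/2,3,1)$ has $u(p_0)=11/12$ and lies in the range introduced in [3]. By Theorem 8, no fixed triple can gain more than this square root, up to constants.

*Remark 15.* Theorem 6 fails for general monotone variational inequalities. In the FPDM, take the single constraint $\varepsilon(x_1-x_0)=0$ before padding, and replace $\partial f$ by the monotone map

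$$(x_0,x_1,x_2,x_3)\longmapsto\varepsilon\,(x_0+x_3,\ 0,\ -qx_3,\ qx_2-x_0),\qquad q>0.$$

Then $T_p$ is still $K$-nonexpansive, and $T_p=I+\varepsilon Y+O(\varepsilon^2)$ with $Y=-G^{-1}F_1$. As in Lemma 10, an eigenvalue $\mathrm i\omega$ of $Y$ requires $x_0=0$, $x_3=-\lambda\ne0$ and $\omega^2=\beta/r=q^2/r^2$. Such an eigenvalue exists exactly when $q^2=r\beta$. In that case its eigenvector gives $\|T_p^k\|_K\ge1-O(k\varepsilon^2)$. Otherwise all eigenvalues have negative real part, and $N_p=O(1/\varepsilon)$. Taking $q^2=4r\beta$ therefore separates $p$ and $2p$ quadratically, although they have the same shape.

## 5. Conclusions

On convex problems, an admissible change of parameters multiplies the halving time by a bounded factor when it preserves the shape, and can square it otherwise. Enlarging the range (4) adds no new shapes for the FPDM, so it gains only a constant. For the SPDM it adds new shapes, and these can gain a square root over the entire original range. The constants in Theorem 6 have not been optimized. The halving times refer to the worst starting point, while Theorem 3 applies to each starting point.

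## References

[1] B. He and X. Yuan, "A unified framework of some proximal-based decomposition methods for monotone variational inequalities with separable structures," *Pacific Journal of Optimization*, vol. 8, pp. 817–844, 2012.

[2] G. Chen and M. Teboulle, "A proximal-based decomposition method for convex minimization problems," *Mathematical Programming*, vol. 64, pp. 81–101, 1994.

[3] F. Ma, M. Ni, L. Zhu, and Z. Yu, "Sensitivity analysis of the proximal-based parallel decomposition methods," *Mathematical Problems in Engineering*, vol. 2014, Article ID 891017, 2014.

[4] B. He, F. Ma, and X. Yuan, "Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems," *IMA Journal of Numerical Analysis*, vol. 40, pp. 1188–1216, 2020.

[5] F. Ma, "A revisit of Chen-Teboulle's proximal-based decomposition method," arXiv:2006.11255.

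[6] S. Banert, M. Upadhyaya, and P. Giselsson, "The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$," arXiv:2309.03998.

[7] E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson, "Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems," arXiv:1306.2454.

[8] O. Fercoq, "Monitoring the convergence speed of PDHG to find better primal and dual step sizes," arXiv:2403.19202.

[9] D. R. Luke, M. Teboulle, and N. H. Thao, "Necessary conditions for linear convergence of iterated expansive, set-valued mappings," *Mathematical Programming*, vol. 180, pp. 1–31, 2020.

[10] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugaliae Mathematica*, vol. 46, pp. 245–258, 1989.

[11] F. Alabau-Boussouira, Y. Privat, and E. Trélat, "Nonlinear damped partial differential equations and their uniform discretizations," arXiv:1506.04163.

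[12] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 27, pp. 640–665, 1975.

[13] R. H. Nochetto, G. Savaré, and C. Verdi, "A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations," *Communications on Pure and Applied Mathematics*, vol. 53, pp. 525–589, 2000.

[14] H. Brezis and A. Haraux, "Image d'une somme d'opérateurs monotones et applications," *Israel Journal of Mathematics*, vol. 23, pp. 165–186, 1976.

[15] M. V. Solodov, "A class of decomposition methods for convex optimization and monotone variational inclusions via the hybrid inexact proximal point framework," *Optimization Methods and Software*, vol. 19, pp. 557–575, 2004.
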